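# The Exact Cost of Hard-Threshold Gradient Compression in Strongly Convex Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard-threshold compression with error feedback lets a federated client upload only the large entries of its update. In γ-FedHT, Lu et al. tie the threshold to the stepsize and bound the error of the last iterate on strongly convex problems. Their bound assumes bounded gradients and carries the condition number $\kappa$ as a factor. Once its dependence on the horizon $T$ is written out, it decays as $T^{-1/2}$ at the default parameter.

We determine the worst-case cost of compression in the same algorithm. With $S$ of $n$ clients per round, smoothness $L$, dimension $d$ and threshold $\theta$, this cost is
$$\Theta\big((n/S)^2\,L\,d\,\theta^2\log\kappa\big).$$
The upper bound allows local steps, arbitrary heterogeneity and any deterministic threshold schedule, and it needs no gradient bound. It identifies when γ-FedHT has the rate $O(1/T)$. The matching high-dimensional lower bound uses the hard threshold itself, with exact gradients.

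## I. Introduction

Communication is a major cost of Federated Learning (FL), and sparsification reduces it. The hard-threshold compressor needs only one comparison per entry. It is used with error feedback (EF), which stores the unsent entries for later rounds.

The best strongly convex guarantees we know for this compressor are in [2], [3]. They concern an averaged iterate, with full participation, no local steps, and a constant stepsize and threshold. Lu et al. [1] treat the federated setting. Their method γ-FedHT has local steps, samples clients, varies the threshold with a decaying stepsize, and returns the last iterate. We know of no matching lower bound in either setting.

We strengthen the main result of [1], its Theorem 1, without changing the algorithm or its stepsize. There are three contributions.

- **A sharper rate.** We remove the gradient bound and replace the factor $\kappa$ by $\log\kappa$. Under the threshold convention analyzed in [1], the compression term falls from $T^{-(1-\alpha/2)}$ to $T^{-2}$, where $\alpha\ge1$ is the exponent of the schedule (Theorem 1 and Corollary 1).
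- **A matching lower bound.** Our compression term is optimal jointly in $n/S$, $L$, $d$, $\theta$ and $\kappa$, for every number of local steps (Theorem 2). In particular, the known bound for averaged iterates fails for the last iterate, by exactly a factor $\log\kappa$.
- **Tightness at finite horizons.** Under full participation, the same loss occurs at every large horizon for the stepsize of [1] and a wide class of decaying thresholds (Theorem 3).

## II. Preliminaries

**The problem:** We minimize $f=\sum_{i=1}^np_if_i$ on $\mathbb R^d$, where $p_i\ge0$ and $\sum_ip_i=1$. The minimizer is $x^*$ and $f^*=f(x^*)$. The constants $L$ and $\mu$ are defined in Sec. IV-A, and $\kappa=L/\mu$.

**The compressor:** $\mathcal C_\theta$ keeps the entries of magnitude at least $\theta$ and sets the others to zero.

**The algorithm of [1]:** There are $R$ rounds of $E$ local steps, so $T=RE$. The stepsize is
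$$\gamma_t=\frac{3}{\mu(t+b)},\qquad b>0.$$
The choice in [1] is $b=\max\{12\kappa,E\}-1$. Put $q=S/n$ and $e_0^i=0$.

In round $r$, the server draws a fresh uniform set $\mathcal S_r$ of $S$ clients. Each of them starts from $x^i_{r,0}=x_{rE}$ and computes
$$x^i_{r,k+1}=x^i_{r,k}-\gamma_{rE+k}\,g^i(x^i_{r,k}),\qquad u^i_r=x^i_{r,0}-x^i_{r,E}.$$
It uploads $\hat u^i_r=\mathcal C_{\theta_{(r+1)E}}(e^i_r+u^i_r)$ and stores $e^i_{r+1}=e^i_r+u^i_r-\hat u^i_r$. The other clients keep their residuals. The server sets
$$x_{(r+1)E}=x_{rE}-\frac1q\sum_{i\in\mathcal S_r}p_i\hat u^i_r .$$

**The threshold schedule:** For $t\ge1$, γ-FedHT uses
$$\lambda_t^2=\frac{\lambda_0^2}{s_t^\alpha+s_t^{-\alpha}},\qquad s_t=\frac{\gamma_t}{\sqrt{\gamma_0\gamma_T}},\qquad\alpha\ge1.\tag{1}$$
Two conventions occur in [1], and we treat both.

- The *scaled* convention is $\theta_t=\gamma_t\lambda_t$. It gives the residual bound $d\gamma_t^2\lambda_t^2$ used in the proofs of [1].
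- The *direct* convention is $\theta_t=\lambda_t$. It is the literal reading of the pseudocode of [1].

**Notation:** The symbols $\lesssim$ and $\gtrsim$ hide absolute constants, and $\ell=1+\log\kappa$. Symbols introduced in a proof are local to its subsection.

## III. Motivation

Two questions guide the analysis.

- What rate does the existing bound give?
- How fast must the threshold decay?

### A. The Existing Bound

Substituting $\gamma_0/\gamma_T=(T+b)/b$ into Theorem 1 of [1] gives a bound of order
$$\frac{L(1+b)\Delta_1}{T+b}+\frac{\kappa B}{\mu(T+b)}+\frac{\kappa d\lambda_0^2}{\mu}\Big(\frac b{T+b}\Big)^{1-\alpha/2}.\tag{2}$$
Here $\Delta_1$ is an initial squared distance, and $B\ge8(E-1)^2G^2+4E^2G^2/S$ for a gradient bound $G$. The rate is reported as $O(1/T)$. However, the last term is of order $T^{-1/2}$ for $\alpha=1$, and it does not vanish for $\alpha\ge2$.

### B. One Late Upload

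The schedule (1) satisfies $\lambda_t\ge\lambda_T$ for $1\le t\le T$, and
$$\tfrac12\lambda_0^2\Big(\frac b{T+b}\Big)^{\alpha/2}\le\lambda_T^2\le\lambda_0^2\Big(\frac b{T+b}\Big)^{\alpha/2}.\tag{3}$$

Take the direct convention, $E=1$, $S=n\ge3$, equal weights, exact gradients and $x_0=0$. Let $\pi=\lfloor n/3\rfloor/n\in[\frac15,\frac13]$ and $c=\lambda_T/\sum_{t<T}\gamma_t$. Set $f_i(x)=\frac L2\|x\|^2+c_i\langle\mathbf 1,x\rangle$, with $c_i=c$ for a fraction $\pi$ of the clients and $c_i=-\pi c/(1-\pi)$ for the rest.

Nothing is uploaded before the last step. At that step only the first group uploads, so
$$f(x_T)-f^*=\tfrac12\pi^2Ld\lambda_T^2.\tag{4}$$
The direct convention therefore cannot have a worst-case rate better than $T^{-\alpha/2}$, even when all queried gradients are bounded.

## IV. Theoretical Analysis

### A. Regularity Assumptions

**Assumption 1** (Smoothness). Each $f_i$ is convex and has an $L$-Lipschitz gradient.

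**Assumption 2** (Noise). We have $g^i(x)=\nabla f_i(x)+\xi^i$. Given the past, the noises are independent across clients, have mean zero, and satisfy $\mathbb E\|\xi^i\|^2\le\sigma^2$.

**Assumption 3** (Strong convexity). The function $f$ is $\mu$-strongly convex.

Let $D_i(y,x)=f_i(y)-f_i(x)-\langle\nabla f_i(x),y-x\rangle$. Let $L_\infty$ be the least constant with $D_i(y,x)\le\frac{L_\infty}2\|y-x\|_\infty^2$ for all $i,x,y$. Always $L_\infty\le dL$.

Put $\nu=(n-S)/(n-1)$, with $\nu=0$ if $n=1$, and
$$P=\frac{\max_ip_i}q,\qquad\zeta^2=\sum_ip_i\|\nabla f_i(x^*)\|^2,\qquad V=\frac1q\sum_ip_i^2\big(\sigma^2+\nu E\|\nabla f_i(x^*)\|^2\big).$$
For equal weights, $P=1/S$ and $V=(\sigma^2+\nu E\zeta^2)/S$.

### B. Convergence Rate and Lower Bounds

We use a virtual sequence, as in [5], that includes the residuals of all $n$ clients:
$$z_r=x_{rE}-\frac1q\sum_{i=1}^np_ie^i_r,\qquad z_{r+1}=z_r-\frac1q\sum_{i\in\mathcal S_r}p_iu^i_r.\tag{5}$$
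Write
$$N_r=r+\frac bE,\qquad\eta_r=\sum_{k<E}\gamma_{rE+k},\qquad\Delta_r=\mathbb E\|z_r-x^*\|^2,\qquad\bar\theta_T=\gamma_T\max_{1\le t\le T}\frac{\theta_t}{\gamma_t}.$$
If $\theta_t/\gamma_t$ is nondecreasing, then $\bar\theta_T=\theta_T$. Let $\hat x_T$ be the $\eta_r$-weighted average of $x_{rE}$ over $\lceil R/2\rceil\le r<R$.

**Theorem 1** (Upper bound). *There is an absolute constant $C_0$ with the following property. Let Assumptions 1–3 hold, and let the thresholds be deterministic. Let $r_0\ge0$ be the least integer with*
$$N_{r_0}\ge C_0\big[(1+P)\kappa+q^{-1}\log(1/q)\big].$$
*If $R\ge2\ell N_{r_0}$, then*
$$\mathbb Ef(x_T)-f^*\lesssim I_T+\ell\,\mathcal E_T,\qquad\mathbb Ef(\hat x_T)-f^*\lesssim I_T+\mathcal E_T,$$
*where $I_T=\mu\Delta_{r_0}(N_{r_0}/N_R)^{5/2}$ and*
$$\mathcal E_T=\gamma_TV+L\gamma_T^2\big[(E-1)\sigma^2+(E-1)^2\zeta^2\big]+\Big(\frac nS\Big)^2L_\infty\bar\theta_T^{\,2}.$$

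**Remark 1.** If $b$ is large enough that $r_0=0$, then $\Delta_{r_0}=\|x_0-x^*\|^2$. For any other $b$, the index $r_0$ is still independent of $T$. Gradients grow at most linearly and $\|x_{rE}-z_r\|_\infty\le\max_t\theta_t/q$. Hence $\Delta_{r_0}$ is bounded independently of $T$ whenever the thresholds are, and $I_T=O(T^{-5/2})$.

**Corollary 1** (γ-FedHT). *For the schedule (1), the compression term in the bound on $\mathbb Ef(x_T)-f^*$ is at most a constant times*
$$\frac{\ell\,Ld\lambda_0^2}{q^2\mu^2(T+b)^2}\quad\text{(scaled)},\qquad\frac{\ell\,Ld\lambda_0^2}{q^2}\Big(\frac b{T+b}\Big)^{\min\{1,\alpha/2\}}\quad\text{(direct)}.$$
*The scaled method has rate $O(1/T)$ for every $\alpha$. The direct method has worst-case rate $O(1/T)$ if and only if $\alpha\ge2$.*

*Proof.* In the scaled case, $\bar\theta_T\le\gamma_T\lambda_0$. In the direct case,
$$(\lambda_t/\gamma_t)^2=\frac{\lambda_0^2}{\gamma_0\gamma_T\,(s_t^{2+\alpha}+s_t^{2-\alpha})}.$$
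For $\alpha\le2$ this increases with $t$, so $\bar\theta_T=\lambda_T$ and (3) applies. For $\alpha\ge2$ the bracket is at least $1$, so $\bar\theta_T^2\le\lambda_0^2\gamma_T/\gamma_0$. Necessity follows from (3) and (4). ∎

The next theorem shows that no factor of the compression term can be removed.

**Theorem 2** (Matching lower bound). *Fix $n\ge4$, $1\le S\le n$, $E\ge1$, $\kappa\ge2$, $\Upsilon\ge1$, equal weights and a constant threshold $\theta>0$. For every sufficiently large $d$, there are $L$-smooth, $\mu$-strongly convex functions $f_i$ and a point $x_0$ with $\|x_0-x^*\|^2\le d\theta^2/q^2$ such that, with exact gradients,*
$$\liminf_{b\to\infty,\ T/b\to\Upsilon}\ \mathbb Ef(x_T)-f^*\ \gtrsim\ \Big(\frac nS\Big)^2Ld\,\theta^2\log\kappa .$$

**Remark 2.** For $\Upsilon>2\ell$, Theorem 1 applies in this limit. The terms involving $\zeta$ vanish, and $I_T\le\mu d\theta^2/q^2$. The two bounds then agree up to an absolute constant.

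Theorem 2 concerns small stepsizes. The next result covers the offset $b$ of [1] and decaying thresholds.

**Theorem 3** (Finite-horizon lower bound). *Let $E=1$ and $S=n\ge3$, with equal weights. Let $\kappa$ exceed an absolute constant, and let $b\ge3\kappa$, $T\ge\max\{b,\kappa^2\}$ and $d\ge3T$. Suppose that $\theta_t/\gamma_t$ is positive and nondecreasing, and that $\theta_t$ is nonincreasing on $[T/2,T]$. Then some instance satisfying Assumptions 1–3, with $\sigma=0$ and $x_0=x^*$, has*
$$f(x_T)-f^*\gtrsim Ld\,\theta_T^2\log\kappa .$$

**Remark 3.** The hypotheses hold for $\theta_t\propto\gamma_t^a$ with $0\le a\le1$. They also hold for the direct schedule (1) with $\alpha\le2$, which peaks at $t=\sqrt{b(T+b)}-b\le T/2$.

### C. Proof of Theorem 1

We use two standard consequences of Assumption 1:
$$\|\nabla f_i(y)-\nabla f_i(x)\|^2\le2LD_i(y,x),\qquad\sum_ip_i\|\nabla f_i(x)-\nabla f_i(x^*)\|^2\le2L(f(x)-f^*).\tag{6}$$
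Adding the smoothness bounds for $f(z+h)$ and $f(z-h)\ge f^*$ also gives
$$f(z+h)-f^*\le2(f(z)-f^*)+\min\{L\|h\|^2,L_\infty\|h\|_\infty^2\}.\tag{7}$$

Let $\Lambda=\bar\theta_T/\gamma_T$, $F_r=\mathbb Ef(z_r)-f^*$ and $\chi_r=(1+P)LE\gamma_{rE}=3(1+P)\kappa/N_r$. Define
$$\epsilon_r=\gamma_{rE}V+L\gamma_{rE}^2\big[(E-1)\sigma^2+(E-1)^2\zeta^2\big]+L_\infty\Lambda^2\gamma_{rE}^2/q^2 .$$
Then $\epsilon_R=\mathcal E_T$, and $N_r^2\epsilon_r$ is nondecreasing. Also $\frac3{\mu N_{r+1}}\le\eta_r\le\frac3{\mu N_r}$.

**Lemma 1** (Stale residuals). *If $r\le R$ and $N_r\ge8q^{-1}\log(1/q)$, then $\Psi_r:=L_\infty\mathbb E\|x_{rE}-z_r\|_\infty^2\le13\epsilon_r$.*

*Proof.* If client $i$ was last sampled in round $r-1-j$, then
$$\|e^i_r\|_\infty\le\Lambda\gamma_{rE}\,\frac{N_r}{N_r-j},\qquad N_r-j\ge1.$$
If it was never sampled, then $e_r^i=0$. The event $j>N_r/2$ has probability at most $e^{-qN_r/2}$. Therefore
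$$\mathbb E\|e^i_r\|_\infty^2\le\Lambda^2\gamma_{rE}^2\big(4+N_r^2e^{-qN_r/2}\big).$$
We have $N_r^2e^{-qN_r/4}\le9/q^2$ and $e^{-qN_r/4}\le q^2$. Jensen's inequality in (5) finishes the proof. ∎

**Lemma 2** (One round). *There is an absolute $C_1\ge1$ such that the following holds whenever $r<R$, $\chi_r\le1$ and Lemma 1 applies. For every square-integrable $y$ determined before round $r$,*
$$\mathbb E\|z_{r+1}-y\|^2\le\mathbb E\|z_r-y\|^2-2\eta_r\mathbb E[f(z_r)-f(y)]+2C_1\eta_r(\epsilon_r+\chi_rF_r),\tag{8}$$
$$F_{r+1}\le F_r+C_1L\eta_r(\epsilon_r+\chi_rF_r).\tag{9}$$

*Proof.* Drop the index $r$, and write $x=x_{rE}$ and $\gamma=\gamma_{rE}$. For the analysis, let every client run its local steps, independently of $\mathcal S_r$. Define
$$\pi_{ik}=\frac{p_i\gamma_{rE+k}}\eta,\qquad G=\frac{z_r-z_{r+1}}\eta,\qquad\bar G=\sum_{i,k}\pi_{ik}\nabla f_i(x^i_k),\qquad B=\sum_{i,k}\pi_{ik}\mathbb ED_i(z,x^i_k).$$
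The weights $\pi_{ik}$ sum to one, and $G-\bar G$ has mean zero given the earlier rounds.

As in the theory of inexact oracles [9], we use the identity
$$\langle\nabla f_i(x'),z-y\rangle=f_i(z)-f_i(y)-D_i(z,x')+D_i(y,x').$$
Together with (6), it gives
$$\mathbb E\langle\bar G,z-y\rangle\ge\mathbb E[f(z)-f(y)]-B,\qquad\mathbb E\|\bar G-\nabla f(z)\|^2\le2LB.\tag{10}$$

*Bounding $B$.* Convexity of $D_i$ in its first argument gives
$$D_i(z,x^i_k)\le L_\infty\|z-x\|_\infty^2+L\|x-x^i_k\|^2.$$
Exact gradient steps of size at most $1/L$ are nonexpansive. So the noiseless local path is within $k\gamma\|\nabla f_i(x)\|$ of $x$ after $k$ steps, and $x^i_k$ has mean squared distance at most $k\gamma^2\sigma^2$ from that path.

By (6) and (7), $\sum_ip_i\mathbb E\|\nabla f_i(x)\|^2\le4L(2F+\Psi)+2\zeta^2$. Using $(LE\gamma)^2\le\chi\le1$, we obtain
$$B\le\Psi+2L(E-1)\gamma^2\sigma^2+2L(E-1)^2\gamma^2(8LF+4L\Psi+2\zeta^2)\lesssim\epsilon+\chi F.\tag{11}$$

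*Bounding $G$.* Put $h_i=u^i/\eta$. Two given clients are both sampled with probability $\frac{S(S-1)}{n(n-1)}$. Expanding the square therefore gives
$$\mathbb E\|G\|^2\le\mathbb E\Big\|\sum_ip_ih_i\Big\|^2+\frac\nu q\sum_ip_i^2\,\mathbb E\|h_i\|^2.$$
Write $h_i=\nabla f_i(z)+\delta_i+\bar\xi_i$, where $\bar\xi_i$ is the stepsize-weighted average of the noises of client $i$. The $\bar\xi_i$ are uncorrelated, and $\mathbb E\|\bar\xi_i\|^2\le\sigma^2\gamma/\eta$. By (6), $\sum_ip_i\mathbb E\|\delta_i\|^2\le2LB$ and $\mathbb E\|\nabla f(z)\|^2\le2LF$. Splitting each square into three parts, and using (6) once more, gives
$$\eta\,\mathbb E\|G\|^2\le12\chi(F+B)+6\gamma V\lesssim\epsilon+\chi F.\tag{12}$$

Expanding $\|z-\eta G-y\|^2$ and applying (10)–(12) proves (8). For (9), smoothness and the inequality $-\langle a,a'\rangle\le\frac14\|a-a'\|^2$ give
$$F_{r+1}\le F+\tfrac12L\eta B+\tfrac12L\eta^2\mathbb E\|G\|^2.$$
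Now apply (11) and (12). ∎

Take $C_0=18C_1$. Then both lemmas apply from round $r_0$ on, and $C_1\chi_r\le1/6$.

**Step 1: distance.** Taking $y=x^*$ in (8) gives
$$\Delta_{r+1}\le\Delta_r-\tfrac53\eta_rF_r+2C_1\eta_r\epsilon_r.\tag{13}$$
We have $F_r\ge\mu\Delta_r/2$ and $1-\frac5{2N_{r+1}}\le(N_r/N_{r+1})^{5/2}$. Since $\epsilon_r\le\epsilon_RN_R^2/N_r^2$, it follows that
$$N_{r+1}^{5/2}\Delta_{r+1}-N_r^{5/2}\Delta_r\lesssim N_R^2N_r^{-1/2}\epsilon_R/\mu.$$
Let $r_1=\lceil R/2\rceil$. Summing from $r_0$ to $r_1-1$ and using $N_{r_1}\ge N_R/2$ gives $\mu\Delta_{r_1}\lesssim I_T+\epsilon_R$.

**Step 2: the average.** For $r_1\le k<R$, put
$$W_k=\sum_{r=k}^{R-1}\eta_r,\qquad A_k=\frac1{W_k}\sum_{r=k}^{R-1}\eta_rF_r.$$
The assumption $R\ge2\ell N_{r_0}$ implies $N_R\le3R/2$. It also implies, for $r_1\le r\le R$,
$$\epsilon_r\le4\epsilon_R,\qquad C_1\chi_r\le\frac1{6\ell},\qquad\frac2{3\mu}\le W_{r_1}\le\frac3\mu.$$
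Summing (13) from $r_1$ gives $A_{r_1}\lesssim I_T+\epsilon_R$. Convexity, (7) and Lemma 1 now prove the bound for $\hat x_T$.

**Step 3: shrinking the window.** We use the suffix comparison of [6], but stop it at total stepsize $1/L$. Summing (8) over $k\le r<R$ with $y=z_k$ gives
$$A_k-F_k\le4C_1\epsilon_R+A_k/(6\ell).$$
Hence, for $k<R-1$,
$$A_{k+1}=A_k+\frac{\eta_k}{W_{k+1}}(A_k-F_k)\le A_k+\frac{\eta_k}{W_{k+1}}\Big(4C_1\epsilon_R+\frac{A_k}{6\ell}\Big).$$
Let $r_2$ be the first $k\ge r_1$ with $W_k\le1/L$. Since $L\eta_k\le1/6$, we have $r_2<R$, and $W_{k+1}\ge W_k/2$ for $k<r_2$. Thus
$$\sum_{k=r_1}^{r_2-1}\frac{\eta_k}{W_{k+1}}\le2\log\frac{W_{r_1}}{W_{r_2}}\le2\log(6\kappa)\le4\ell.$$
It follows that $A_{r_2}\le e^{2/3}(A_{r_1}+16C_1\ell\epsilon_R)$.

**Step 4: the last iterate.** Since $LW_{r_2}\le1$, iterating (9) gives $F_R\le e^{1/6}(F_r+4C_1\epsilon_R)$ for every $r_2\le r<R$. Averaging over these $r$ gives $F_R\lesssim I_T+\ell\epsilon_R$. Finally, $\mathbb Ef(x_T)-f^*\le2F_R+\Psi_R$ by (7). ∎

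### D. A Lifting Lemma

Both lower bounds use one mechanism. Compression makes a block $w$ of the server iterate visit well-separated points. A smooth convex function can then have different gradients in a second block $y$ at different times. We choose these gradients so that the objective increases. They are negatively correlated, as in the nonsmooth example of [7].

We need the interpolation theorem [8, Theorem 4]. Finitely many triples $(x_j,G_j,f_j)$ are the points, gradients and values of an $L$-smooth, $\mu$-strongly convex function, with $\mu<L$, if and only if for all $j,k$,
$$f_j-f_k-\langle G_k,x_j-x_k\rangle-\frac\mu2\|x_j-x_k\|^2-\frac{\|G_j-G_k-\mu(x_j-x_k)\|^2}{2(L-\mu)}\ge0.\tag{14}$$

Let $\beta_0,\dots,\beta_{K-1}\in(0,1/L]$ satisfy $L\sum_k\beta_k\ge\sqrt\kappa$. Among the numbers $1+L\sum_{j\ge k}\beta_j$, $0\le k\le K$, let $U$ be the largest that is at most $\sqrt\kappa$. Then $U\ge\sqrt\kappa-1$. Put
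$$v_k=\min\Big\{U,\ 1+L\sum_{j\ge k}\beta_j\Big\}.$$

**Lemma 3** (Lifting). *Let $\kappa$ exceed an absolute constant, and let $\varepsilon>0$. Let $\mathcal W_0,\dots,\mathcal W_{K-1}\subset\mathbb R^m$ be finite sets with $0\in\mathcal W_0$ and*
$$L\|w-w'\|^2\ge\varepsilon\min\{1,v_s-v_{t+1}\}\qquad(s<t,\ w\in\mathcal W_s,\ w'\in\mathcal W_t).\tag{15}$$
*Then there are an $L$-smooth, $\mu$-strongly convex $f$ on $\mathbb R^K\times\mathbb R^m$ with $x^*=0$ and $f^*=0$, and vectors with $y_0=0$ and $y_{k+1}=y_k-\beta_kg_k$, such that:*

1. *$\nabla f(y,w)=(g_k+\mu(y-y_k),\,Lw/2)$ for $y$ on the segment $[y_k,y_{k+1}]$ and $w\in\mathcal W_k$;*
2. *$f(y,w)\gtrsim\varepsilon\log\kappa$ for $y\in\{y_{K-1},y_K\}$ and $w\in\mathcal W_{K-1}$;*
3. *$\|y_k\|^2\le\kappa\varepsilon/L$ for all $k$.*

*Proof.* By rescaling $x$ and $f$, assume $L=1$ and $\varepsilon=1600$. We may take $\mu\le1/16$.

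In $L^2(0,\infty)$, let $\phi_v=v^{-1}(2\cdot\mathbf 1_{(v,2v]}-\mathbf 1_{(0,v]})$. For $1\le v\le v'$, direct integration gives
$$\langle\phi_v,\phi_{v'}\rangle=\begin{cases}11/v'-6/v,&v'\le2v,\\-1/v',&v'\ge2v.\end{cases}$$
Consequently,
$$-\frac1{v'}\le\langle\phi_v,\phi_{v'}\rangle\le\frac5{v'},\qquad\|\phi_v-\phi_{v'}\|^2\le17\Big(\frac1v-\frac1{v'}\Big).\tag{16}$$

Put $\delta_k=v_k-v_{k+1}$, and define
$$g_k=\phi_{v_k}-\phi_U,\qquad y_k=-\sum_{j<k}\delta_jg_j,\qquad h_k=\sum_{j<k}\frac{\delta_j}{v_j}.$$
Embed the span of $g_0,\dots,g_{K-1}$ isometrically in $\mathbb R^K$. For each $k$, either $\delta_k=\beta_k$ or $g_k=0$, so the recursion for $y_k$ holds. By (16), $\|g_k\|^2\le17$, which gives item 3. Also, $\langle g_j,g_k\rangle$ is within $15/U$ of $\langle\phi_{v_j},\phi_{v_k}\rangle$.

Let $Q_k(y)=h_k+\langle g_k,y-y_k\rangle+\frac\mu2\|y-y_k\|^2$. At each point of $\{y_k,y_{k+1}\}\times\mathcal W_k$, prescribe the value and gradient of $Q_k(y)+\|w\|^2/4$.

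Take a point $(y,w)$ of index $j$ and a point $(y',w')$ of index $k$. The left side of (14) is the sum of a $w$-part and a $y$-part. The $w$-part is
$$\frac{1/2-\mu}{4(1-\mu)}\|w-w'\|^2\ge\frac1{16}\|w-w'\|^2.$$
With $\tilde g_k=g_k-\mu y_k$, the $y$-part is
$$Q_j(y)-Q_k(y)-\frac{\|\tilde g_j-\tilde g_k\|^2}{2(1-\mu)}.\tag{17}$$
This is zero if $j=k$. Otherwise write $\{j,k\}=\{s,t\}$ with $s<t$, and put $D=\min\{1,v_s-v_{t+1}\}$. By (15), it suffices to show that (17) is at least $-100D$.

Note that $(v_s-v_t)/U\le D$. First,
$$h_s-h_t-\langle g_t,y_s-y_t\rangle=-\sum_{l=s}^{t-1}\delta_l\Big(\frac1{v_l}+\langle g_t,g_l\rangle\Big)\ge-21D.$$
Indeed, $1/v_l+\langle\phi_{v_t},\phi_{v_l}\rangle$ vanishes when $v_l\ge2v_t$. For the remaining $l$ it is at most $6/v_t$, and their $\delta_l$ sum to at most $\min\{v_t,v_s-v_t\}$.

Second, since $1/v_l+\langle\phi_{v_s},\phi_{v_l}\rangle\ge0$ for $l\ge s$,
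$$h_t-h_s-\langle g_s,y_t-y_s\rangle=\sum_{l=s}^{t-1}\delta_l\Big(\frac1{v_l}+\langle g_s,g_l\rangle\Big)\ge-15D.$$

Third, (16) and $\mu U^2\le1$ give
$$\|g_s-g_t\|^2\le17D,\qquad\mu\|y_s-y_t\|^2\le17D,\qquad\|\tilde g_s-\tilde g_t\|^2\le27D.$$

These estimates show that $Q_j(y_j)-Q_k(y_j)\ge-30D$. The function $Q_j-Q_k$ is affine with slope $\tilde g_j-\tilde g_k$, and $\|y-y_j\|\le\sqrt{17}\,\delta_j\le\sqrt{17}\,D$. So replacing $y_j$ by $y$ costs at most $22D$. Thus (17) is at least $-79D$, and an interpolating $f$ exists.

The prescribed value and gradient at the origin are zero. The convex function $f-\frac\mu2\|\cdot\|^2$ has equal gradients at $(y_k,w)$ and $(y_{k+1},w)$, so it has that gradient on the whole segment. This proves item 1.

Finally, $v_j\le2v_{j+1}$ gives $\delta_j/v_j\ge\frac12\log(v_j/v_{j+1})$. Hence $h_{K-1}\ge\frac12\log(U/2)$. The values in item 2 are at least $h_{K-1}-17$, which is $\gtrsim\log\kappa$. ∎

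### E. Proof of Theorem 2

Rescale $x$ so that $\theta=q$. Put $\bar\tau=\frac3\mu\log(1+\Upsilon)$, the limit of $\sum_{t<T}\gamma_t$. Let $m$ be a large integer, $\omega=Lm$, and $c=\omega(\xi_1,\dots,\xi_m)$ with $\xi_j\in[1,4]$. The clients will be
$$f_i=f+\langle c,w\rangle\quad(i<n),\qquad f_n=f-(n-1)\langle c,w\rangle.$$
We start from $y=0$ and $w=-a\mathbf 1$, where $a=\frac12-\frac1n$.

**Step 1: a reference path.** Let $J_j(\tau)$, with $J_j(0)=0$, stand for the accumulated gradient of $f$ in the entry $w_j$. Define the *phases*
$$\varphi_j=c_j\tau+J_j,\qquad\psi_j=(n-1)c_j\tau-J_j.$$
Their integer parts will count the uploads of the two kinds of clients. With the sawtooth $\operatorname{saw}(u)=u-\lfloor u\rfloor-\frac12$, set
$$\begin{aligned}w_j&=-a-\big(1-\tfrac1n\big)\lfloor\varphi_j\rfloor+\tfrac1n\lfloor\psi_j\rfloor\\&=-J_j+\big(1-\tfrac1n\big)\operatorname{saw}(\varphi_j)-\tfrac1n\operatorname{saw}(\psi_j).\end{aligned}\tag{18}$$

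The reference path solves $\dot J_j=Lw_j/2$. By (18), it keeps $|J_j|\le\frac12$ and $|w_j|\le1$. Its phases therefore increase at speed at least $\omega/2$, and $w$ is piecewise constant with finitely many jumps.

The sawtooth has a bounded primitive, and $c_j=\dot\varphi_j-\dot J_j$. Hence
$$\Big|\int_0^\tau\operatorname{saw}(\varphi_j)\Big|\le\frac{1+L\bar\tau}{\omega}\qquad(\tau\le\bar\tau),$$
and likewise for $\psi_j$. Grönwall's inequality gives $\sup_{[0,\bar\tau]}|J_j|=O(1/m)$, with a constant depending only on $L\bar\tau$.

**Step 2: separation.** For large $m$, we can choose the $\xi_j$ so that:

- (a) for every $X\in[\frac18,\omega\bar\tau]$, at least $m/24$ of the numbers $\xi_jX$ have fractional part in $[0.39,0.61]$;
- (b) for every $X\in[1,\omega\bar\tau]$, at least $m/24$ of them have fractional part in $[0.09,0.21]$.

To see this, draw the $\xi_j$ independently and uniformly from $[1,4]$. For fixed $X$ in the respective range, the intervals $[0.4,0.6]$ and $[0.1,0.2]$ are hit with probability at least $1/12$ and $3/40$. Apply Hoeffding's inequality on a grid of mesh $1/400$, which has $O(m)$ points.

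For $\tau<\tau'$, put $X=\omega(\tau'-\tau)$ and $k_j=\lfloor\varphi_j(\tau')\rfloor-\lfloor\varphi_j(\tau)\rfloor$. Since $n\ge4$, (18) gives
$$|w_j(\tau')-w_j(\tau)|\ge\tfrac34|\xi_jX-k_j|-\tfrac14-O(1/m).$$
It also gives $|w_j|\ge\frac34|\operatorname{saw}(\varphi_j)|-\frac18-O(1/m)$. For large $m$ we conclude that
$$\begin{aligned}\|w(\tau')-w(\tau)\|^2&\ge m/15000&&\text{if }X\ge\tfrac18,\\\|w(\tau')-w(\tau)\|^2&\ge1/100&&\text{if }X<\tfrac18\text{ and some }k_j\ge1,\\\|w(\tau)\|^2&\ge m/15000&&\text{if }\omega\tau\ge1.\end{aligned}\tag{19}$$

**Step 3: the objective.** Let $\kappa_0$ be a large absolute constant. If $\kappa<\kappa_0$, take $f=L\|w\|^2/4$, with no $y$-block. Now suppose $\kappa\ge\kappa_0$.

Cut $[0,\bar\tau]$ at the times when some $\varphi_j$ is an integer, obtaining $0=\tau_0<\dots<\tau_K=\bar\tau$. Each piece has length at most $2/\omega$. Put
$$\beta_k=\frac{1-e^{-\mu(\tau_{k+1}-\tau_k)}}\mu,\qquad\mathcal W_k=\{w(\tau):\tau_k\le\tau<\tau_{k+1}\},$$
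and add the origin to $\mathcal W_0$. Then $\beta_k\le1/L$ and $L\sum_k\beta_k\ge L\bar\tau/2\ge\kappa$.

We check (15) with $\varepsilon=Lm/15000$. For times in pieces $s<t$, some $k_j\ge1$ and $v_s-v_{t+1}\le(X+4)/m$. The first two lines of (19) cover these pairs. The third line covers the origin paired with a time $\tau\ge1/\omega$. If $\tau<1/\omega$ lies in piece $t$, then $v_{t+1}=v_0$, and there is nothing to check.

Let $f$ be given by Lemma 3. On piece $k$, define
$$y(\tau)=y_k-\frac{1-e^{-\mu(\tau-\tau_k)}}\mu\,g_k.$$
Then $y(\bar\tau)=y_K$. Extend $J$ by the block $J_y=-y$. By item 1 of the lemma, the reference path solves
$$\dot J=\nabla f(-J_y,w),\qquad w\text{ given by (18)}.\tag{20}$$

**Step 4: the algorithm follows the reference path.** On the ball $\mathcal B$ of radius $5\sqrt{m\kappa}$ about the origin, $\|\nabla f\|\le\omega/2$ if $m$ is large. Fix such an $m$.

For now, use the threshold $q$ on $w$ and a threshold $q\vartheta$ on $y$. In this step, $o(1)$ refers to the joint limit $b\to\infty$, $T/b\to\Upsilon$, $\vartheta\to0$. Temporarily replace $\nabla f$ by $H=\nabla f\circ\operatorname{proj}_{\mathcal B}$, which is Lipschitz and bounded by $\omega/2$.

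Let $c^i=\nabla(f_i-f)$, $\tau^{(r)}=\sum_{k<r}\eta_k$ and $J^{(r)}=\sum_{k<r}\eta_kH(x_{kE})$. We have $u^i_k=\eta_k(H(x_{kE})+c^i)+O(\eta_k^2)$ and $\sum_k\eta_k^2=o(1)$. Apply Doob's inequality to the martingales $\sum_k(\mathbf 1\{i\in\mathcal S_k\}/q-1)u^i_k$. On events of probability $1-o(1)$, uniformly in $i$ and $r$,
$$\frac1q\sum_{k<r}\mathbf 1\{i\in\mathcal S_k\}\,u^i_k=c^i\tau^{(r)}+J^{(r)}+o(1).\tag{21}$$

Averaging (21) over $i$ and using (5) shows that the $y$-block of $x_{rE}$ is $-J^{(r)}_y+o(1)$. In each entry of $w$, the updates of a client have a fixed sign and size $o(1)$. The client thus makes boundedly many uploads there, each of magnitude $q+o(1)$. By (21), their number is $\lfloor\varphi_j+o(1)\rfloor$ for $i<n$ and $\lfloor\psi_j+o(1)\rfloor$ for $i=n$. Here the phases are evaluated at $(\tau^{(r)},J^{(r)})$.

Take any sequence of sample paths in these events. The linear interpolations of $J^{(r)}$ are uniformly Lipschitz, so a subsequence converges uniformly. The phases of the limit increase at speed at least $\omega/2$, so they are integers at only finitely many times. At all other times, the server iterate converges to $(-J_y,w)$ with $w$ given by (18). By dominated convergence, the limit solves (20) with $H$ in place of $\nabla f$.

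That system has a unique solution. Indeed, its phases strictly increase, and until the next time a phase is an integer, $w$ is constant and the equation is Lipschitz. The reference path lies in $\mathcal B$, so it is this solution.

Hence $J^{(r)}$ converges to the reference path, uniformly and in probability. With probability $1-o(1)$, all server iterates satisfy $\|w\|_\infty\le1+o(1)$ and $\|y\|\le\sqrt{m\kappa}+o(1)$. All queries then lie inside $\mathcal B$, so replacing $\nabla f$ by $H$ changed nothing.

If $\kappa\ge\kappa_0$, the point $x_T$ is therefore within squared distance $4m+o(1)$ of a point in item 2 of Lemma 3. By (7), $f(x_T)\ge c'Lm\log\kappa-3Lm$ for an absolute $c'>0$. If $\kappa<\kappa_0$, the entries given by (b) at $X=\omega\bar\tau$ have magnitude at least $0.04$ in $x_T$. For $\kappa_0$ large enough, both cases give
$$f(x_T)\gtrsim Lm\log\kappa\quad\text{with probability }1-o(1).\tag{22}$$

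**Step 5: one common threshold.** Take $M$ copies $w^1,\dots,w^M$ of the block $w$, with mean $\bar w$. Use the objective
$$Mf\big(Y/\sqrt M,\bar w\big)+\frac\mu2\sum_l\|w^l-\bar w\|^2,$$
which is again $L$-smooth and $\mu$-strongly convex. Give each copy the same linear terms and the same starting point as before.

Run the algorithm with threshold $q$ on every entry. The copies remain equal, and $(Y/\sqrt M,\bar w)$ follows the process of Step 4 with $\vartheta=M^{-1/2}$. For all large $M$ and $b$, with $T/b$ near $\Upsilon$, (22) gives error $\gtrsim LmM\log\kappa$ with probability at least $1/2$.

For large $d$, take $M$ as large as the dimension allows, so that $mM\ge d/2$. Give the remaining entries the objective $\frac\mu2\|\cdot\|^2$ and start them at zero. Then $\|x_0-x^*\|^2\le d/4$. Undoing the rescaling multiplies both the error and this distance by $\theta^2/q^2$. ∎

### F. Proof of Theorem 3

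We build $\frac32L$-smooth clients. This suffices, since replacing $L$ by $2L/3$ changes only constants. Here $o(1)$ refers to $\kappa\to\infty$, uniformly in all other parameters.

For a slope $c>0$, define scalars with $e_0=\bar e_0=0$ by
$$e_{t+1}=(e_t+c\gamma_t)\,\mathbf 1\{e_t+c\gamma_t<\theta_{t+1}\},\qquad\bar e_{t+1}=\bar e_t+\tfrac12L\gamma_t(e_t-\bar e_t).$$
We call a step a *reset* when the indicator is zero. Put $a_t=e_t-\bar e_t$ and $\theta=\theta_T$. Define $v_k$ as in Sec. IV-D, with $K=T+1$ and $\beta_k=\gamma_k$.

**Lemma 4** (Separation). *There is a distribution of $c$ such that, for all $0\le s<t\le T$,*
$$\Pr\Big(|a_t-a_s|^2\ge\frac{\theta^2}{2500}\min\{1,v_s-v_{t+1}\}\Big)\ge\frac16.$$

*Proof.* Let $N=1/(L\gamma_T)\ge\kappa/3$ and $H=\lceil N\sqrt\kappa\rceil$. Then $H=o(T)$ and $H=O(N^{3/2})$. On $[T-3H,T]$, the hypotheses give $1\le\theta_j/\theta_{j+1}\le\gamma_j/\gamma_{j+1}$. So on this range,
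$$\gamma_j=(1+o(1))\gamma_T,\qquad\theta_j=(1+o(1))\theta,\qquad\sum_j(\theta_j/\theta_{j+1}-1)=o(1).\tag{23}$$

The ratio $\theta_{j+1}/\gamma_j$ strictly increases with $j$. Let $c^\circ$ lie strictly between its values at $j=T-2H-1$ and $j=T-2H$. Let $\Pi_1=N^{1/2}$ and $\Pi_2=N^{4/5}$, and let $\xi$ be uniform on $[1,2]$. Choose $c$ with equal probabilities among
$$c^\circ,\qquad\frac{\xi\theta}{\gamma_T\Pi_1},\qquad\frac{\xi\theta}{\gamma_T\Pi_2}.$$

For $c^\circ$, we have $e_j=\bar e_j=0$ up to time $T-2H$. Afterwards $e_j$ alternates between $(1+o(1))\theta$ and $0$. For the other slopes, from time $T-3H$ on, $e_j$ rises in steps $(1+o(1))\xi\theta/\Pi_i$ and resets near $\theta$. In all three cases, a full cycle has length $o(N)$ and mean $(\frac12+o(1))\theta$.

*The running average.* Since $e_j\le\theta\gamma_j/\gamma_T$ and $\gamma_j(1-L\gamma_j/4)\le\gamma_{j+1}$, induction gives $0\le\bar e_j\le2\theta\gamma_j/\gamma_T$.

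Unroll the recursion for $\bar e_t$ over $H$ steps. The starting value has weight at most $e^{-\sqrt\kappa/2}$. The weights of the $e_j$ sum to $1-o(1)$ and are each $O(1/N)$. They change by a factor $1+o(1)$ within a cycle, and the incomplete cycles carry weight $o(1)$. Therefore
$$\bar e_t=\big(\tfrac12+o(1)\big)\theta.\tag{24}$$
This holds for $t\ge T-H$ when $c=c^\circ$, and for $t\ge T-2H$ otherwise.

If $t<T-H$, then $v_s=v_{t+1}$ and there is nothing to prove. Let $t\ge T-H$ and $k=t-s$.

*Case 1: $s\le T-2H$.* For $c=c^\circ$, we have $a_s=0$ and $|a_t|=(\frac12+o(1))\theta$.

*Case 2: $s>T-2H$ and $k\le\Pi_1/8$.* Use the slope with $\Pi_1$. Without a reset, $e_t-e_s\ge(1-o(1))k\theta/\Pi_1$. With a reset, $e_s-e_t\ge(\frac34-o(1))\theta$. Moreover, $|\bar e_t-\bar e_s|=O(k\theta/N)=o(k\theta/\Pi_1)$. Thus $|a_t-a_s|^2\ge\theta^2k^2/(2N)$, while $v_s-v_{t+1}\le3k/N$.

*Case 3: $s>T-2H$ and $k>\Pi_1/8$.* Use $\Pi=\Pi_1$ if $k\le\Pi_2$, and $\Pi=\Pi_2$ otherwise. Then $\Pi/8\le k=o(\Pi^2)$. There are $O(1+k/\Pi)$ resets between $s$ and $t$. Apart from the drift of the threshold, each overshoots by a relative amount $O(1/\Pi)$. By (23),
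$$\frac{e_t}{\theta_t}-\frac{e_s}{\theta_s}\equiv\xi X+o(1)\pmod1,\qquad X=\frac\theta{\gamma_T\Pi}\sum_{j=s}^{t-1}\frac{\gamma_j}{\theta_{j+1}}\ge\frac19.$$
The probability that $\xi X$ is within $1/40$ of an integer is at most $(X+1)/(20X)\le1/2$. Outside this event, (23) and (24) give $|a_t-a_s|\ge\theta/50$. ∎

Draw $m=d-T-1\ge d/2$ independent slopes from Lemma 4. By Hoeffding's inequality, a fixed pair $s<t$ has fewer than $m/12$ successful slopes with probability at most $e^{-m/72}$. There are at most $T^2$ pairs and $m\ge T$. So some vector $c\in\mathbb R^m$ of slopes works for all pairs.

Regard $e_t$, $\bar e_t$ and $a_t$ as vectors. Let $\pi=\lfloor n/3\rfloor/n$ and $w_t=\pi a_t$. The sets $\mathcal W_t=\{w_t\}$ satisfy (15) with $\varepsilon\gtrsim Ld\theta^2$, and $w_0=0$. Let $f$ and $y_t$ be given by Lemma 3.

Give a fraction $\pi$ of the clients the loss $\langle c,w\rangle$. Give the others, of whom there are at least two, the losses
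$$f_i(x)=\frac{f(x)-\pi\langle c,w\rangle}{1-\pi}+M_i\langle\mathbf 1,x\rangle,\qquad\sum_iM_i=0.$$
These losses are convex and $\frac32L$-smooth, and the average over all clients is $f$. Choose every $|M_i|$ so large that the second group uploads every entry at each point $(y_t,w_t)$.

We claim that $x_t=(y_t,w_t)$ for all $t\le T$. Suppose this holds up to time $t$. Then, through time $t+1$, the first group has residual $(0,e_j)$ at time $j$, and the second group has none. So $z_t=(y_t,-\pi\bar e_t)$. By (5) and item 1 of Lemma 3,
$$z_{t+1}=z_t-\gamma_t(g_t,Lw_t/2)=(y_{t+1},-\pi\bar e_{t+1}).$$
Adding the average residual $(0,\pi e_{t+1})$ gives $x_{t+1}=(y_{t+1},w_{t+1})$. Item 2 of the lemma now gives $f(x_T)-f^*\gtrsim Ld\theta_T^2\log\kappa$. ∎

## V. Related Works

**Absolute compression:** The work [2] analyzes the hard threshold with EF. For $\theta=\gamma\lambda$, it bounds an averaged iterate by $\tilde O\big(\frac{\sigma^2}{\mu nT}+\frac{Ld\lambda^2}{\mu^2T^2}\big)$ plus an exponentially decaying term. The work [3] extends this to arbitrary data sampling and variance reduction, and [13] studies acceleration for convex problems.

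Our bound for $\hat x_T$ recovers the two displayed terms without logarithms, although its initial term decays only polynomially. It also covers local steps, client sampling and varying thresholds. The work [1], which builds on the FedAvg analysis of [4], is the closest to ours.

**Contractive compression:** The work [14] identifies stale residuals as a source of slowdown under partial participation in non-convex problems, and [16] analyzes a variant of EF under client sampling. The work [15] gives tight rates for EF and EF21. These results concern compressors whose error is relative to the input, a class that excludes the hard threshold.

**Last iterates:** The work [6] proves a $\log T$ loss for nonsmooth SGD, and [7] shows that it is necessary. The works [11], [12] give last-iterate bounds with logarithmic losses for smooth SGD. Measuring heterogeneity only at the optimum follows the local SGD literature, such as [10]. Our treatment of the uncompressed terms adapts these techniques. The new contribution is the sharp compression term, together with the constructions in which thresholding forces the logarithm on a smooth objective.

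## VI. Conclusion

Hard-threshold compression costs $\Theta((n/S)^2Ld\theta^2\log\kappa)$ in the worst case at the last iterate of strongly convex federated averaging. Averaging at the server removes the logarithm. For γ-FedHT, the rate $O(1/T)$ holds for every $\alpha$ under the scaled convention, and exactly for $\alpha\ge2$ under the direct one.

Theorems 2 and 3 concern the compression term of this algorithm and use high dimension. We make no optimality claim for the other terms of Theorem 1, and we do not treat the non-convex theorem of [1].
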